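# Approximating Age of Information in Wireless Networks with Perfect Channel State Information and Channel Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information measures how old the newest update at a receiver is. We study its weighted time average in a network whose scheduler sees the current ON/OFF channel state. For channels that are i.i.d. over time, Talak, Karaman and Modiano proved that an age-based policy is within a factor 4 of optimal, and a stationary randomized policy is within a factor 2. We allow arbitrary dependence across time and links, assuming that expected outage durations are bounded and that future channel states can be sampled. For each fixed $\epsilon>0$ and general interference constraints, we give a policy that uses polynomially many max-weight computations and is within a factor $\frac{e+1}{e-1}+\epsilon<2.164+\epsilon$ of the best causal policy. Unless NP = RP, no polynomial-time policy attains a smaller constant over polynomial horizons. When the feasible activation sets form a matroid, we obtain the factor $1.807+\epsilon$, which improves on 2 already for i.i.d. channels. For irreducible Markov channels, both long-run guarantees hold without a sampler or prior channel statistics.

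## I. Introduction

Monitoring and control over a wireless network depend on how recent the receivers' information is. Fading and blockage often persist for many slots and affect many links together. A scheduler should therefore consider both how stale a link is and when it can next be served.

Age of information (AoI) quantifies staleness [2], [3]. Under general interference constraints and unobserved i.i.d. channels, a stationary randomized policy has average age within a factor 2 of optimal [4]. Related constant-factor bounds hold for broadcast networks [5] and for networks with several access points [6]. Smaller factors are known for periodic broadcast over reliable channels [7], [8] and in many-user limits [9]. For Markov channels, the optimal policy has been characterized in single-source models such as [10]. For observed adversarial channels, ratios 2 and 8/3 were proved for two and three users [11].

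The closest work is that of Talak, Karaman and Modiano [1], who treat general interference with observed channels that are i.i.d. over time. Their Theorem 3 shows that a max-weight policy with quadratic age weights, which needs no channel statistics, is within a factor 4 of the optimal average and peak age. Their results also imply a factor 2 for average age when the statistics are known. Both arguments use independence over time.

In this paper we drop that independence. We assume that expected outage durations are bounded and that the channel can be simulated, and we compare with the best causal policy. For each fixed $\epsilon$, our policies run in polynomial time given a max-weight routine.

- **General interference.** We obtain the factor $\frac{e+1}{e-1}+\epsilon$ for average age (Theorem 3).
- **A matching limit.** Unless NP = RP, no polynomial-time policy has a smaller constant over polynomial horizons (Theorem 4). In this sense the factor 2 does not extend to channels with memory.
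- **Matroid interference.** We obtain the factor $1.807+\epsilon$ (Theorems 2 and 3). This covers a cap on the number of active links, the model simulated in [1]. To our knowledge, no worst-case factor below 2 has been published for that model, even with i.i.d. channels.

For irreducible Markov channels, including i.i.d. ones, the simulator can be learned during operation. On i.i.d. channels the same policies have peak age factors $3.164+\epsilon$ and $2.807+\epsilon$, so both factors of 4 in [1] are reduced.

Two limitations should be noted. The degree of our polynomial bounds grows as $\epsilon$ decreases, whereas the policy of [1] makes one max-weight computation per slot. Also, for i.i.d. channels with non-matroid interference, 2 remains the better average age factor.

We use several existing ideas. The exponential relaxation of a coverage objective appears in [12]. Our policy mixes in a small amount of a new policy at each stage, as in conservative policy iteration [13]. Each stage is analyzed by the greedy argument of [14], and the stages are evaluated by nested simulation, in the spirit of [15]. The key new point is that the number of stages depends only on $\epsilon$. Our matroid rounding combines contention resolution [16], [17] with negative correlation over time, an idea from online correlated selection [18], [19].

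## II. System Model

The network has a set $E$ of $n$ links with weights $w_i>0$, and $W=\sum_i w_i$. The family $\mathcal A$ of feasible activation sets contains all singletons and is closed under taking subsets. A *max-weight call* returns a feasible set of ON links with the largest total weight, for given nonnegative link weights.

The channel state in slot $t$ is $S(t)\in\{0,1\}^E$, where 1 means ON. The scheduler's actions do not affect it. We write $D_i(t)=1$ if link $i$ is both activated and ON, and $D_i(t)=0$ otherwise. Ages start at $A_i(1)=1$ and obey
$$A_i(t+1)=1+(1-D_i(t))A_i(t).$$
The cost of a schedule $D$ over $T$ slots is $C_T(D)=\sum_{t\le T}\sum_i w_iA_i(t)$. Average and peak age are
$$\overline A^{\rm ave}=\limsup_{T\to\infty}\frac{\mathbb E\,C_T}{T},\qquad
\overline A^{\rm p}=\limsup_{T\to\infty}\sum_i w_i\frac{\mathbb E\sum_{t<T}D_i(t)A_i(t)}{\mathbb E\sum_{t<T}D_i(t)}.$$
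As in [4], the upper limit is taken after summing over links. This agrees with [1] whenever the per-link limits exist.

### A. Channels and Scheduling Policies

A *causal policy* chooses its set in slot $t$ from $S(1),\dots,S(t)$ and private randomness. Let $C_T^*$ and $\overline A^{\rm ave*}$ be the infima of $\mathbb E\,C_T$ and $\overline A^{\rm ave}$ over causal policies. These policies may know the channel law and use unlimited computation.

We use two assumptions.

**(S)** Given any possible history $S(1),\dots,S(t)$, the scheduler can sample $S(t+1)$ from its conditional law.

**(H)** There is a finite $h$ such that, given any history, the expected number of slots until any given link is next ON is at most $h$.

The scheduler need not know $h$. *Work* counts sampler calls, max-weight calls and elementary real operations.

### B. The i.i.d. Case

Suppose $S(t)$ is i.i.d. over time and link $i$ is ON with probability $\gamma_i>0$. Then (H) holds with $h=1/\min_i\gamma_i$.

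By [1, Theorem 1], peak age is minimized by a randomized policy that uses only the current channel state. Its deliveries on link $i$ are i.i.d. Bernoulli with some rate $\alpha_i^*$, and the optimal peak age is
$$\overline A^{\rm p*}=\sum_i w_i/\alpha_i^*. \tag{1}$$
Its average age also equals (1). Together with [1, Lemma 3], this gives the factor 2 mentioned above.

## III. Problem Formulation

We work with a fixed horizon $T$ until Section VI.

### A. A Convex Relaxation

A *window* is a triple $I=(i,s,t)$ with $1\le s\le t\le T$. It consists of slots $s,\dots,t-1$ of link $i$ and has weight $w_I=w_i$. For a nonnegative array $x$, put $x(I)=\sum_{\tau=s}^{t-1}x_i(\tau)$. The age $A_i(t)$ counts the windows $(i,s,t)$ with no delivery, so
$$C_T(D)=\sum_I w_I\mathbf 1\{D(I)=0\}. \tag{2}$$

A *profile* is a $C^2$ function $\phi$ on $[0,\infty)$ with $\phi(0)=1$, $\phi(\infty)=0$ and $0\le\phi''(u)\le Be^{-u}$ for some constant $B$. Both $\phi$ and $-\phi'$ are then nonnegative, nonincreasing and at most $Be^{-u}$. Define
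$$F(x)=\sum_I w_I\phi(x(I)),\qquad \rho(\phi)=1+2\sum_{k\ge1}\phi(k).$$
Each link has at most $T^2$ windows, of which $T$ are empty. Hence both $C_T$ and $F$ lie in $[WT,WT^2]$. Constants in $O(\cdot)$ may depend on $B$.

> **Lemma 1.** For every profile:
>
> (a) Every schedule $D$ satisfies $C_T(D)\le F(D)\le\rho(\phi)C_T(D)$.
>
> (b) Every $x\ge0$ satisfies $\sum_I w_Ie^{-x(I)/4}=O(F(x))$.
>
> (c) If each link $i$ has i.i.d. Bernoulli$(\alpha_i)$ deliveries, then $\mathbb EF(D)\le\frac{1+\rho(\phi)}2\,T\sum_iw_i/\alpha_i$.

*Proof:* See Appendix A.

We will construct a causal fractional schedule $x$ with small $\mathbb EF(x)$. We then round it so that window $I$ has no delivery with probability at most about $\phi(x(I))$. By Lemma 1(a), the resulting factor is $\rho(\phi)$.

### B. A Starting Schedule

Our construction needs a starting point within some constant factor of optimal. Let $v^0$ be the schedule that maximizes $\sum_iw_iA_i(t)^2v^0_i(t)$ in each slot, using its own ages. This is the age-based policy of [1] with $\beta=0$.

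> **Lemma 2.** On every channel sequence, $C_T(v^0)\le6\,C_T(D)$ for every feasible schedule $D$.

*Proof:* See Appendix B.

## IV. Forecast-Based Policy

The scheduler maintains virtual schedules $v^0,\dots,v^K$, called *layers*. Each $v^k(t)$ is the indicator of a feasible set of ON links. For a step size $\eta\in(0,1/2]$, define
$$x^0=v^0,\qquad x^k=(1-\eta)x^{k-1}+\eta v^k.$$
Let $z^{k,t}$ be the array that equals $x^k$ before slot $t$ and $(1-\eta)x^{k-1}$ from slot $t$ onward. The value of serving link $i$ in slot $t$ of layer $k$ is
$$g^k_i(t)=\frac{w_i}{\eta}\sum_{I}\Big[\phi\big(z^{k,t}(I)\big)-\phi\big(z^{k,t}(I)+\eta\big)\Big], \tag{3}$$
where the sum is over windows of link $i$ that contain slot $t$. This quantity depends on the future only through layers below $k$, so it can be estimated recursively.

> **Layer construction.** In slot $t$, compute $v^0(t)$. Then, for $k=1,\dots,K$:
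>
> 1. Sample $N$ independent continuations of the channel up to slot $T$.
> 2. On each continuation, run layers $0,\dots,k-1$ forward with fresh randomness and evaluate (3).
> 3. Obtain $v^k(t)$ from a max-weight call whose weights are the sample means.

The layers do not depend on which links are actually activated.

> **Theorem 1.** Assume (S), and fix a profile and $\epsilon\in(0,1/2)$. There are $\eta=\Theta(\epsilon)$ and $K=O(\epsilon^{-1}\log\epsilon^{-1})$ such that, with $N=\lceil B^2T^4/\eta^2\rceil$,
> $$\mathbb EF(x^K)\le(1+\epsilon)\,\mathbb EF(D^*)$$
> for the schedule $D^*$ of every causal policy. The work is $n(T/\epsilon)^{O(K)}$.

*Proof:* Let $G(x)=F((1-\eta)x)$, so that $G(x)\ge F(x)$. Appendix C proves three statements.

**Part A.** For each $k\ge1$,
$$\mathbb EF(x^k)-\eta\,\mathbb E\sum_Iw_ID^*(I)\,\phi'\big(x^k(I)+\eta\big)\le\mathbb EG(x^{k-1})+\eta^2WT. \tag{4}$$

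**Part B.** For a constant $c_0$ depending only on $B$,
$$(1+\eta-c_0\eta^2)\,\mathbb EG(x^k)\le\mathbb EG(x^{k-1})+\eta(1+\eta)\,\mathbb EF(D^*). \tag{5}$$

**Part C.** $G(x^0)=O(F(D^*))$, and the work bound holds.

Take $\eta\le1/(2c_0)$ and iterate (5). This gives
$$\mathbb EF(x^K)\le\Big[\frac{1+\eta}{1-c_0\eta}+O\big((1+\eta/2)^{-K}\big)\Big]\mathbb EF(D^*).$$
Suitable $\eta$ and $K$ of the stated orders make the bracket at most $1+\epsilon$. ∎

For general interference, we round independently in each slot.

> **Forecast-based policy $\pi_F$.** Build the layers with $\phi(u)=e^{-u}$. In each slot, independently activate $v^0(t)$ with probability $(1-\eta)^K$, or $v^k(t)$ with probability $\eta(1-\eta)^{K-k}$ for $1\le k\le K$.

Given the layers, a window $I$ of link $i$ has no delivery with probability $\prod_{t\in I}(1-x_i^K(t))\le e^{-x^K(I)}$. By (2) and Theorem 1,
$$\mathbb E\,C_T(\pi_F)\le(1+\epsilon)\,\mathbb EF(D^*). \tag{6}$$
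Lemma 1(a) now gives $\mathbb E\,C_T(\pi_F)\le(1+\epsilon)\rho_GC_T^*$, where
$$\rho_G=1+2\sum_{k\ge1}e^{-k}=\frac{e+1}{e-1}.$$

## V. Token-Based Policy

Suppose now that $\mathcal A$ is the family of independent sets of a matroid. We round a fractional schedule $x$ so that deliveries are spaced more evenly. Here each $x(t)$ is a convex combination of indicators of feasible sets of ON links.

Give each link its own copy of the real line, divided into unit *cells* by a grid with a uniformly random offset. Place one *token* uniformly in each cell. All these choices are independent. Slot $t$ occupies the segment
$$\Big[\sum_{\tau<t}x_i(\tau),\ \sum_{\tau\le t}x_i(\tau)\Big)$$
of link $i$'s line. Let $\nu_i(t)\in\{0,1,2\}$ be the number of tokens in it. Given the offsets, $\nu_i(t)$ is a sum of two independent Bernoulli variables whose means add up to $x_i(t)$.

Tokens give a link priority. For $y=(y_{ij})\ge0$ with $j\in\{0,1,2\}$, the rule $\mathrm{Greedy}(y)$ assigns link $i$ the weight $\sum_{j\le\nu_i(t)}y_{ij}$. It scans the links with $x_i(t)>0$ in decreasing order of weight, breaking ties by index. It selects each link that preserves feasibility.

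> **Lemma 3.** Fix $x$, the offsets, a slot $t$ and $\delta>0$. With work polynomial in $n$ and $1/\delta$, one can draw a vector $y$, independently of the actual tokens, such that for all $i$ and $j$,
> $$\mathbb P\big[\mathrm{Greedy}(y)\text{ selects }i,\ \nu_i(t)\ge j\big]\ge\mathbb E\Big[\big(1-e^{-\nu_i(t)-x_i(t)/e}\big)\mathbf 1\{\nu_i(t)\ge j\}\Big]-\delta .$$
> The computation uses only the offsets and $x(1),\dots,x(t)$.

*Proof:* See Appendix D.

Let $c=1-1/e$. With $J$ ranging over the cells of a randomly offset grid, define
$$\psi(u)=\mathbb E\prod_J\big(1-c\,|J\cap[0,u]|\big),\qquad\phi_M(u)=e^{-u/e}\psi(u).$$

> **Token-based policy $\pi_M$.** Build the layers with $\phi=\phi_M$, and set $x=x^K$. In each slot, draw $y$ from Lemma 3 with fresh randomness and activate the set selected by $\mathrm{Greedy}(y)$.

> **Theorem 2.** Let $\mathcal A$ be a matroid. For every fixed fractional schedule $x$ and every window $I$, this rounding satisfies
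> $$\mathbb P[D(I)=0]\le\phi_M(x(I))+T\delta.$$
> Moreover, $\phi_M$ is a profile, and
> $$\rho_M:=\rho(\phi_M)=1+\frac{2+(e-1)^2/(3e)}{e^{1+1/e}-1}<1.807.$$

*Proof:* See Appendix E.

The layers are independent of the rounding randomness, so we may condition on them and apply Theorem 2. With $\delta=\epsilon/T^2$, the error terms add at most $\epsilon WT$ to the cost. Hence
$$\mathbb E\,C_T(\pi_M)\le(1+2\epsilon)\,\mathbb EF(D^*), \tag{7}$$
and Lemma 1(a) gives $\mathbb E\,C_T(\pi_M)\le(1+2\epsilon)\rho_MC_T^*$.

## VI. Bounds on Average and Peak Age

We now remove the fixed horizon.

> **Cycle policy $\pi$.** For $b=1,2,\dots$:
>
> 1. *Sweep.* Take the links in order. Wait until the current link is ON, serve it alone, and move to the next. Let $\tau_b$ be the total number of slots used.
> 2. *Block.* Run $\pi_F$, or $\pi_M$ in the matroid case, for $T_b=\lceil\tau_b^2/\epsilon^2\rceil$ slots. Start it as if all ages were 1, and condition the sampler on the observed history.

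> **Theorem 3 (main theorem).** Assume (S) and (H), and fix $\epsilon\in(0,1/2)$. Let $\rho=\frac{e+1}{e-1}$ for general interference, and $\rho=\rho_M<1.807$ for matroid interference. Run the cycle policy with a sufficiently small constant multiple of $\epsilon$ as its accuracy parameter.
>
> (a) There is $t_0=O((nh)^8\epsilon^{-10})$ such that $\mathbb E\,C_t(\pi)\le(\rho+\epsilon)C_t^*$ for all $t\ge t_0$. In particular,
> $$\overline A^{\rm ave}(\pi)\le(\rho+\epsilon)\,\overline A^{\rm ave*}. \tag{8}$$
> For fixed $\epsilon$, the expected work in the first $t$ slots is at most $t$ times a polynomial in $n$ and $h$.
>
> (b) If the channel is i.i.d. over time, then also
> $$\overline A^{\rm p}(\pi)\le(1+\rho+\epsilon)\,\overline A^{\rm p*}. \tag{9}$$
>
> (c) Suppose $S(t)$ is a time-homogeneous irreducible Markov chain on a subset of $\{0,1\}^E$, and every link is ON in some state. Then (H) holds. If each block uses the empirical transition matrix in place of (S), then (8) still holds, as does (9) in the i.i.d. case.

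*Proof:* Each block is long enough to absorb the cost of the preceding sweep. Block boundaries depend only on the observed channel, so (6) and (7) can be applied block by block against any causal policy. The details are in Appendix F.

## VII. Optimality of the Factor

> **Theorem 4.** Let $\rho'<\frac{e+1}{e-1}$ be a constant. Unless NP = RP, no policy with polynomial running time per slot guarantees $\mathbb E\,C_t\le\rho'C_t^*$ on all instances for all $t$ beyond a polynomial bound. This holds even with unit weights, an explicit list of the maximal feasible sets, and a known deterministic channel of polynomial period.

*Proof:* See Appendix G.

On these instances, sampling and max-weight calls take polynomial time and $h$ is polynomial. The general-interference constant in Theorem 3(a) is therefore the best possible for efficient policies, unless NP = RP.

## VIII. Conclusion

For observed channels that can be simulated and have bounded expected outages, the polynomial-time approximation threshold for average age under general interference is $\frac{e+1}{e-1}$, given a max-weight routine and assuming NP ≠ RP. Under matroid interference the factor drops below 1.81. We do not claim that this second constant is optimal. It also remains open whether these factors can be attained without nested simulation.

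## Appendix

A *run* of a link is a maximal sequence of consecutive slots on which its age is $1,2,\dots,\ell$. It contributes $\ell(\ell+1)/2$ to that link's total age.

### A. Proof of Lemma 1

It suffices to consider one link of unit weight.

(a) The first inequality follows from (2). Let $\ell_0,\ell_1,\dots$ be the run lengths, extended by zeros. For $k\ge1$, the number of windows with exactly $k$ deliveries is
$$\sum_j\ell_j\ell_{j+k}\le\sum_j\ell_j^2\le2C_T(D),$$
by Cauchy–Schwarz. Multiply by $\phi(k)$, sum over $k$, and add the $C_T(D)$ windows with no delivery.

(b) Let $d=1/(2B)$, so that $\phi\ge1/2$ on $[0,d]$. Now let $\ell_j$ count the slots $t\le T$ with $\sum_{\tau<t}x(\tau)\in[jd,(j+1)d)$. Windows whose endpoints lie in the same class give $F(x)\ge\frac14\sum_j\ell_j^2$. A window whose endpoints are $k$ classes apart has $x(I)\ge(k-1)d$. Therefore
$$\sum_Ie^{-x(I)/4}\le\sum_{k\ge0}e^{-(k-1)d/4}\sum_j\ell_j\ell_{j+k}=O\Big(\sum_j\ell_j^2\Big).$$

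(c) Fix $t$ and move $s$ backward. For each $k\ge0$, the number of windows $(i,s,t)$ with exactly $k$ deliveries is dominated by a geometric variable of mean $1/\alpha_i$. Finally, $\sum_{k\ge0}\phi(k)=(1+\rho(\phi))/2$. ∎

### B. Proof of Lemma 2

Let $A_i$ denote the ages under $v^0$, and set $A_i(0)=0$. An age at a delivery is a run length, so the max-weight rule gives
$$\sum_{t,i}w_iD_i(t)A_i(t)^2\le\sum_{t,i}w_iv_i^0(t)A_i(t)^2\le2C_T(v^0).$$
Suppose a run of $D$ occupies slots $s+1,\dots,s+\ell$. Then $s=0$ or $D_i(s)=1$, and
$$\sum_{t=s+1}^{s+\ell}A_i(t)\le\ell A_i(s)+\frac{\ell(\ell+1)}2\le\frac{A_i(s)^2}4+3\cdot\frac{\ell(\ell+1)}2.$$
Summing over runs and links yields $C_T(v^0)\le\frac12C_T(v^0)+3C_T(D)$. ∎

### C. Proof of Theorem 1

Condition on the private randomness of the comparison policy. Then $D^*(t)$ is a function of $S(1),\dots,S(t)$. Write $p=-\phi'$.

*Proof of Part A.* Fix $k$, and omit it from $g$, $v$ and $z$. The function $F$ is a sum over links, and $v_i(t)\in\{0,1\}$. Hence $F(z^t)-F(z^{t+1})=\eta\langle g(t),v(t)\rangle$. Summing over $t$,
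$$G(x^{k-1})-F(x^k)=\eta\sum_t\langle g(t),v(t)\rangle. \tag{10}$$

Let $\mathcal F_t$ be generated by the channel and the lower layers through slot $t$, and by layer $k$ before slot $t$. Put $\bar g(t)=\mathbb E[g(t)\mid\mathcal F_t]$, and let $\hat g(t)$ be the sample mean used by the scheduler.

Given $\mathcal F_t$, the $N$ simulated values are independent copies of $g(t)$, and they are independent of its actual value. Since $0\le g_i(t)\le Bw_iT^2$,
$$\mathbb E|\hat g_i(t)-\bar g_i(t)|\le Bw_iT^2/\sqrt N\le\eta w_i.$$
The vector $D^*(t)$ is $\mathcal F_t$-measurable, and $\langle\hat g(t),v(t)-D^*(t)\rangle\ge0$ by the choice of $v(t)$. It follows that
$$\mathbb E\langle g(t),v(t)-D^*(t)\rangle=\mathbb E\langle\bar g(t),v(t)-D^*(t)\rangle\ge-\eta W. \tag{11}$$

Since $z^t(I)\le x^k(I)$ and $p$ is nonincreasing, each bracket in (3) is at least $\eta\,p(x^k(I)+\eta)$. Thus, on every sample path,
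$$\sum_t\langle g(t),D^*(t)\rangle\ge\sum_Iw_ID^*(I)\,p(x^k(I)+\eta).$$
Combining this with (10) and (11) proves (4).

*Proof of Part B.* Put $\chi(u)=\phi(u)+up(u)$. For $u,u^*\ge0$, the tangent inequality for $\phi$ at $u+\eta$ reads
$$u^*p(u+\eta)\ge\chi(u+\eta)-\phi(u^*).$$
Since $\chi'(u)=-u\phi''(u)$,
$$\chi(u+\eta)\ge\chi(u)-\eta B(u+1)e^{-u}.$$
Taylor's theorem and $\eta\le1/2$ give
$$\phi((1-\eta)u)\le\phi(u)+\eta up(u)+\tfrac12B\eta^2u^2e^{-u/2}.$$
Multiplying the last bound by $1+\eta$ shows that $(1+\eta)\phi((1-\eta)u)\le\phi(u)+\eta\chi(u)+O(\eta^2e^{-u/4})$. Therefore
$$\phi(u)+\eta u^*p(u+\eta)\ge(1+\eta)\phi((1-\eta)u)-\eta\phi(u^*)-O(\eta^2e^{-u/4}).$$

Set $u=x^k(I)$ and $u^*=D^*(I)$, and sum with weights $w_I$. By Lemma 1(b), the total error is $O(\eta^2F(x^k))$, which is at most $c_0\eta^2G(x^k)$. Substituting into (4) and using $WT\le F(D^*)$ gives (5).

*Proof of Part C.* We have $\phi((1-\eta)u)\le Be^{-u/4}$. Lemmas 1 and 2 then give
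$$G(x^0)=O(F(v^0))=O(C_T(v^0))=O(C_T(D^*))=O(F(D^*)).$$
Let $\kappa_k$ bound the work for one slot of layers $0,\dots,k$. Then $\kappa_0=O(n)$ and $\kappa_k\le(NT+1)\kappa_{k-1}+O(NnT^3)$. Hence $T\kappa_K=n(T/\epsilon)^{O(K)}$. ∎

### D. Proof of Lemma 3

We omit $t$ and discard links with $x_i=0$, for which the claim is trivial. Let $r$ be the matroid rank function, and let $\Delta_{ij}$ be the expectation on the right side of the lemma.

**Step 1: a rank inequality.** If a random set $R$ contains each link $i$ independently with probability $q_i$, then
$$\mathbb E\,r(R)\ge\sum_ix_i\big(1-(1-q_i)^{1/x_i}\big). \tag{12}$$

We adapt the Poisson clock argument of [16]. By continuity, assume $q_i<1$ and write $q_i=1-e^{-x_i\theta_i}$. Give link $i$ a Poisson clock of rate $x_i$ that runs during $[-\theta_i,0]$. Let $R_u$ be the set of links whose clocks have rung by time $u$, so that $R_0$ has the law of $R$.

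The rank increases whenever a link outside the span of $R_u$ rings. Since $x$ lies in the matroid polytope, the $x$-mass of that span is at most $r(R_u)$. Hence, for almost every $u\le0$,
$$\frac d{du}\mathbb E\,r(R_u)\ge\sum_{i:\theta_i\ge-u}x_i-\mathbb E\,r(R_u).$$
Multiplying by $e^u$ and integrating gives $\mathbb E\,r(R_0)\ge\sum_ix_i(1-e^{-\theta_i})$, which is (12).

**Step 2: three scalar inequalities.** Fix a link and omit its index. Let $a,b$ be the two Bernoulli means, with $a+b=x\le1$, and put $q_j=\mathbb P[\nu\ge j]$. We claim that
$$\Delta_j\le x\big(1-(1-q_j)^{1/x}\big),\qquad j=0,1,2. \tag{13}$$

For $j=0$, the bound $1-e^{-\nu-x/e}\le c\nu+x/e$ gives $\Delta_0\le cx+x/e=x$.

For $j=1$, put $z=ab/x\le x/4$ and $\lambda=e^{-1-x/e}$. Direct calculation gives
$$1-\Delta_1/x=z+\lambda\big(1-(2-1/e)z\big)\ge\lambda(1+z).$$
The inequality uses $1\ge e\lambda$ and $e-2+1/e>1$. On the other hand, $\log(1-u)\le-u-u^2/2$ gives
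$$(1-q_1)^{1/x}=\big((1-a)(1-b)\big)^{1/x}\le e^{-1-x/2+z}\le\lambda e^{z/2}\le\lambda(1+z).$$
Here we used $(\frac12-\frac1e)x\ge x/8\ge z/2$ and $z\le1/4$. This proves the case $j=1$.

For $j=2$, write $q=q_2=ab\le x^2/4$. Then $(1/x-1)q\le x(1-x)/4\le1/16$ and $1-q\ge3/4$. The right side of (13) equals
$$\int_0^q(1-u)^{1/x-1}du\ge q(1-q)^{1/x-1}\ge q\Big(1-\frac{(1/x-1)q}{1-q}\Big)\ge\frac{11}{12}q.$$
The left side is $q(1-e^{-2-x/e})\le\frac{11}{12}q$, because $e^{-2-1/e}>1/12$.

**Step 3: a fixed vector $y$.** Let $Y_i=\sum_{j\le\nu_i}y_{ij}$. The total weight selected by the matroid greedy rule is
$$\int_0^\infty r(\{i:Y_i>u\})\,du.$$
For each $i$ and $j$, the event $\{Y_i>u\}$ is $\{\nu_i\ge j\}$ on an interval of values $u$ of length $y_{ij}$. Beyond these three intervals it is empty. The counts $\nu_i$ are independent, so (12) and (13) apply inside the integral and give
$$\sum_{i,j}y_{ij}\Big(\mathbb P[\mathrm{Greedy}(y)\text{ selects }i,\ \nu_i\ge j]-\Delta_{ij}\Big)\ge0. \tag{14}$$

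**Step 4: drawing $y$.** We use the Hedge algorithm [20]. Given losses $L^1,\dots,L^M\in[-1,1]^{3n}$, it chooses probability vectors $y^m$, each depending only on earlier losses, such that for every $(i,j)$,
$$\frac1M\sum_mL^m_{ij}\ge\frac1M\sum_m\langle y^m,L^m\rangle-O\Big(\sqrt{\log(3n)/M}\Big).$$
In round $m$, draw a fresh copy of $(\nu_i)$ from its law given the offsets. Run $\mathrm{Greedy}(y^m)$ on this copy and set
$$L^m_{ij}=\mathbf 1\{i\text{ selected},\ \nu_i\ge j\}-\Delta_{ij}.$$
By (14), $\mathbb E\langle y^m,L^m\rangle\ge0$. Take $M=O(\delta^{-2}\log(3n))$ and return $y^m$ for a uniformly random $m$. Taking expectations in the Hedge inequality proves the lemma. Each feasibility test in the greedy rule needs at most one max-weight call. ∎

### E. Proof of Theorem 2

Fix a window $I$ of link $i$, and condition on all offsets.

**Tokens of other links.** In a matroid, the greedy rule rejects a scanned link exactly when the links before it span it. Rejection of $i$ in slot $t$ is therefore nondecreasing in the other links' token counts and nonincreasing in $\nu_i(t)$. Both properties survive averaging over $y$, which is drawn independently in each slot.

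We use three facts about negative association [21]:

- The category indicators of a single multinomial trial are negatively associated.
- A union of independent negatively associated families is negatively associated.
- For such a family, nonnegative nondecreasing functions of disjoint subfamilies satisfy $\mathbb E\prod_tf_t\le\prod_t\mathbb Ef_t$.

Apply these to the indicators that a given token of another link falls in a given slot, conditionally on the tokens of link $i$. Let $f_t(k)$ be the probability that $i$ is not selected in slot $t$ when it holds $k$ tokens. We obtain
$$\mathbb P[D(I)=0]\le\mathbb E\prod_{t\in I}f_t(\nu_i(t)). \tag{15}$$

**Tokens of link $i$.** Put $\tilde f_t(k)=e^{-k-x_i(t)/e}$. Both $f_t$ and $\tilde f_t$ are nonincreasing with values in $[0,1]$. Lemma 3 states that
$$\mathbb E\big[(f_t-\tilde f_t)(\nu_i(t))\,\mathbf 1\{\nu_i(t)\ge j\}\big]\le\delta,\qquad j=0,1,2. \tag{16}$$

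We replace $f_t$ by $\tilde f_t$ in (15), one slot at a time. When treating slot $t$, let $\Gamma(k)$ be the conditional expectation of the product of the other factors, given $\nu_i(t)=k$.

Moving a token into slot $t$ can only decrease the counts in other slots, and so can only increase that product. At most two independent tokens can fall in slot $t$. It follows that $\Gamma(0)\le\Gamma(1)\le\Gamma(2)$, omitting values of probability zero.

Thus $\Gamma$ is a nonnegative combination of the functions $\mathbf 1\{k\ge j\}$, with coefficients summing to at most 1. By (16), the expectation before a replacement exceeds the expectation after it by at most $\delta$. Hence
$$\mathbb P[D(I)=0]\le e^{-x(I)/e}\,\mathbb E\,e^{-\sum_{t\in I}\nu_i(t)}+T\delta.$$
A cell that overlaps the window's segment in length $a$ contributes the factor $1-ca$ to the last expectation. Averaging over the offset gives $\psi(x(I))$, which proves the rounding bound.

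**The profile.** Let $a\in(0,1)$ be the first grid point to the right of 0. For fixed $a$, the product defining $\psi(u)$ is piecewise linear in $u$. Its slope increases by $c^2a$ at $u=a$, and by $c^2(1-ca)e^{-(k-1)}$ at $u=a+k$ for $k\ge1$. Averaging over $a$ gives
$$\psi''(u)=\begin{cases}c^2u,&0\le u\le1,\\ c^2\big(1-c(u-\lfloor u\rfloor)\big)e^{-(\lfloor u\rfloor-1)},&u\ge1.\end{cases}$$
This is continuous, nonnegative and $O(e^{-u})$. So $\psi$ is a profile, and so is $e^{-u/e}\psi(u)$.

For an integer $k\ge1$,
$$\psi(k)=e^{-(k-1)}\int_0^1(1-ca)\big(1-c(1-a)\big)\,da=e^{-k}\Big(1+\frac{ec^2}6\Big).$$
Summing the geometric series $\sum_{k\ge1}\phi_M(k)$ gives $\rho_M=1.80698\ldots$ ∎

### F. Proof of Theorem 3

We prove the bounds with $O(\epsilon)$ in place of $\epsilon$. Rescaling the accuracy parameter then gives the statement.

*Proof of (a).* By (H) and Markov's inequality, from any history a given link stays OFF for the next $\lceil2h\rceil$ slots with probability at most $1/2$. A sweep consists of $n$ waits, each with this geometric tail. Hence, for each fixed $m$ and uniformly in $b$,
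$$\mathbb E\,\tau_b^m=O((nh)^m). \tag{17}$$
At most $t$ cycles begin by slot $t$. The work bound therefore follows from (17), Theorem 1 and Lemma 3.

Let $\hat C_b$ be the cost of block $b$ computed with initial ages 1. Then $\hat C_b\ge WT_b\ge W\tau_b^2/\epsilon^2$.

Every sweep serves every link. An actual run thus consists of at most one piece in a block, of length $g$, and at most two pieces in sweeps, of lengths $\sigma_1,\sigma_2$. With $\ell=g+\sigma_1+\sigma_2$,
$$\frac{\ell(\ell+1)}2\le(1+\epsilon)\frac{g(g+1)}2+\frac2\epsilon(\sigma_1^2+\sigma_2^2).$$
For each link, the squared lengths of the pieces in sweep $b$ sum to at most $\tau_b^2$. Let $\mathcal B_t$ be the set of cycles that begin by slot $t$. Then
$$C_t(\pi)\le(1+3\epsilon)\sum_{b\in\mathcal B_t}\hat C_b. \tag{18}$$

Fix a causal comparison policy with schedule $D^*$. Let $F_b^*$ be the value of $F$ on its restriction to block $b$. The block's starting time, its length, and the event $b\in\mathcal B_t$ are all determined by the channel history before the block. Conditioning on that history and applying (6) or (7), we get from (18)
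$$\mathbb E\,C_t(\pi)\le(1+O(\epsilon))\,\mathbb E\sum_{b\in\mathcal B_t}F_b^*. \tag{19}$$

Resetting ages to 1 can only lower the comparison policy's cost. By Lemma 1(a), $F_b^*$ is therefore at most $\rho$ times that policy's actual cost in block $b$. All blocks in (19), except possibly the last, end by slot $t$. Thus
$$\sum_{b\in\mathcal B_t}F_b^*\le\rho\,C_t(D^*)+W\max_{b\le t}T_b^2.$$
By (17),
$$\mathbb E\max_{b\le t}T_b^2\le\Big(\sum_{b\le t}\mathbb E\,T_b^4\Big)^{1/2}=O\big((nh/\epsilon)^4\sqrt t\big). \tag{20}$$
This is at most $\epsilon t$ for $t\ge t_0$. Since $C_t(D^*)\ge Wt$, part (a) follows.

*Proof of (b).* Let $D^*$ be the peak-optimal policy of Section II-B. Lemma 1(c), (1), (19) and (20) give
$$\overline A^{\rm ave}(\pi)\le(1+O(\epsilon))\frac{1+\rho}2\,\overline A^{\rm p*}.$$
It remains to show $\overline A^{\rm p}(\pi)\le2\overline A^{\rm ave}(\pi)$, which we do as in [1, Lemma 3].

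Let $N_i$ count the deliveries on link $i$ before slot $t$. The first $t$ slots form $N_i+1$ runs, so Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\sum_{s\le t}A_i(s)\ge\frac{t^2}{2(\mathbb EN_i+1)}.$$
Since the average age is finite, $\mathbb EN_i\to\infty$. The peaks of link $i$ before slot $t$ sum to at most $t$. Its term in the definition of peak age is therefore at most
$$\frac{w_it}{\mathbb EN_i}\le(2+o(1))\frac{w_i}t\,\mathbb E\sum_{s\le t}A_i(s).$$
Summing over links proves (9).

*Proof of (c).* A finite irreducible chain has bounded expected hitting times, so (H) holds. At the start of block $b$, form the empirical transition matrix, using a self-loop for any row without data. Let $\delta_b$ be its largest row error in total variation. Every state is visited infinitely often, so $\delta_b\to0$ almost surely.

Given the history, the true and estimated laws of the block differ by at most $T_b\delta_b$ in total variation. Inequalities (6) and (7) hold under the estimated law, and the random quantities in them lie in $[0,WT_b^2]$. They therefore hold under the true law with additive error $O(WT_b^3\delta_b)$.

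By (17), Cauchy–Schwarz and bounded convergence, $\mathbb E[T_b^3\delta_b]\to0$. Hence (19) acquires only an additive term $o(t)$, which changes neither (8) nor (9). ∎

### G. Proof of Theorem 4

We use the following form of Feige's hardness theorem for maximum coverage [22]. For the extension to multiples of $k$, see [23], [24].

*For every fixed integer $J\ge1$ and $\delta>0$, given a set system on $n$ elements and an integer $k$, it is NP-hard to distinguish between these cases:*

- *Yes: some $k$ sets cover all elements.*
- *No: for each $j=1,\dots,J$, any $jk$ sets leave at least $(e^{-j}-\delta)n$ elements uncovered.*

We may assume that $k\le n$ and that every element belongs to some set. Create a unit-weight link for each element. The feasible sets are the subsets of the given sets. The channel alternates between a *burst* of $k$ slots with all links ON and an *outage* of $L=\lceil k/\delta\rceil$ slots with all links OFF. Let the horizon $t$ consist of at least $J/\delta$ whole periods.

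In the Yes case, repeat the cover in every burst. Every run then has length at most $L+k$, so
$$C_t^*\le nt\,\frac{L+k+1}2. \tag{21}$$

In the No case, consider any schedule and any outage after the first $J$ periods. If a link was not served in the last $j\le J$ bursts, its age in the $m$th slot of this outage is at least $m+jL$. Those bursts use at most $jk$ sets. The mean age over links in that slot is therefore at least $m+L\sum_{j\le J}(e^{-j}-\delta)$. Hence every schedule has
$$C_t\ge(1-\delta)\frac{ntL^2}{L+k}\Big(\frac12+\sum_{j=1}^J(e^{-j}-\delta)\Big). \tag{22}$$

As $\delta\to0$ and then $J\to\infty$, the ratio of the bound in (22) to the bound in (21) tends to $1+2/(e-1)=\rho_G$, uniformly in $k$. Fix $J$ and $\delta$ so that it exceeds $\rho'$ by a positive constant.

Suppose a policy as in the theorem exists. Run it for a sufficiently large polynomial number of periods, and accept if its cost is below the bound in (22). This never accepts a No instance. By Markov's inequality, it accepts a Yes instance with probability bounded away from zero. Thus NP = RP. ∎

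## References

[1] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," arXiv:1803.06471, 2018.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," arXiv:2007.08564.

[4] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467.

[5] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[6] A. R. Rajagopalan, J. Ni, and V. Tripathi, "Optimizing information freshness for wireless local area networks with multiple APs," arXiv:2604.23796.

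[7] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, 2002.

[8] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," *STOC*, 2000.

[9] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," *IEEE Trans. Wireless Commun.*, 2021.

[10] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff, "Age-optimal scheduling over hybrid channels," arXiv:2012.09403.

[11] A. Mandal, R. Bhattacharjee, and A. Sinha, "Optimizing age-of-information in adversarial environments with channel state information," arXiv:2109.12353.

[12] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *STOC*, 2011.

[13] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

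[14] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Programming Study*, 1978.

[15] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," preprint, 2025.

[16] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," *IPCO*, 2007.

[17] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

[18] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, "Edge-weighted online bipartite matching," *FOCS*, 2020.

[19] G. Blanc and M. Charikar, "Multiway online correlated selection," *FOCS*, 2021.

[20] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

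[21] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[22] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[23] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, 2004.

[24] T. Ezra, M. Feldman, and M. Schlesinger, "On the (in)approximability of combinatorial contracts," *ITCS*, 2024.
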